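\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hmarginratio={1:1}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem*{assumpA}{Assumption A}
\newtheorem*{assumpW}{Assumption W}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\grad}{\mathrm{grad}}
\newcommand{\Ln}{\widehat{L}_n}

\begin{document}
\title[Sharp conditions for graph Laplacians]{Sharp conditions for the pointwise convergence of graph Laplacians in metric and Wasserstein spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
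\keywords{Manifold learning, graph Laplacian, pointwise convergence, Wasserstein space.}

\begin{abstract}
Xu and Singer proved that graph Laplacians built from a metric $d$ converge pointwise if $d^2$ equals a squared geodesic distance up to an error of order four. We give a necessary and sufficient condition for convergence in a much larger class of metrics. It shows that an error $o(d^3)$ suffices, as does $C^3$ regularity of $d^2$, and that neither $O(d^3)$ nor $C^{2,1}$ does. We then prove convergence with the distance $W_p$, $1<p<\infty$, for nondegenerate $C^2$ families of deformations and reweightings of an arbitrary measure. For these families the fourth-order hypothesis is false in general, even with four replaced by any exponent larger than two. The result fails for $p=1$.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that $x_1,\dots,x_n$ are sampled from a manifold $\M$ inside a metric space, and that only the distances $d(x_i,x_j)$ are observed. Laplacian eigenmaps \cite{BN03} and diffusion maps \cite{CL} turn these distances into a graph Laplacian. For which metrics does it approximate a differential operator on $\M$?

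Xu and Singer \cite[Theorems 3.1 and 3.2]{XS} proved pointwise convergence when $\M$ has a $C^4$ Riemannian metric $g$ of finite volume whose geodesic distance $d_g$ satisfies
\begin{itemize}
\item[(XS1)] $d=d_g+o(d_g)$, uniformly along minimizing geodesics;
\item[(XS2)] $d_g^2-d^2\le Kd_g^4$ for all pairs of nearby points.
\end{itemize}
For compact $\M$, they verify these conditions when $d^2$ is $C^7$ near the diagonal with a nondegenerate Hessian. The Wasserstein distance $W_2$ is their motivating case. They leave open when $W_2^2$ is regular, and whether regularity is a reasonable hypothesis.

Rotating a fixed template already causes trouble. Let $\lambda_k$ be the uniform measure on the $2^k$-th roots of unity in $\R^2$, let $R_\theta$ be the rotation by $\theta$, let $B$ be an invertible matrix, and put
\begin{equation}\label{eq:beads}
\mu_\theta:=(BR_\theta)_\#\lambda,\qquad \lambda:=\sum_{k\ge0}\frac{\lambda_k}{(k+1)(k+2)}.
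\end{equation}
We may picture beads sliding around an ellipse. A small rotation carries the light beads onto one another, so an optimal plan need not move them. As a result, for $d=W_2$, the error $d_g^2-d^2$ is at least of order $d_g^2/\log(1/d_g)$ along a sequence of scales (Section \ref{sec:beads}). This is far from (XS2).

Nevertheless, the graph Laplacians of \eqref{eq:beads} converge. Beyond leading order, they see only the odd part of the squared distance. In a chart centered at $x$, write
\[
\sigma(v):=d^2(0,v)-d^2(0,-v).
\]
In place of (XS1) and (XS2) we use the following condition at the single point $x$.

\begin{assumpA}
There is a norm $F$ on $\R^m$ such that $d(0,v)=F(v)+o(|v|)$ and $\sigma(v)=O(|v|^3)$ as $v\to0$.
\end{assumpA}

Our first result, Theorem \ref{thm:iff}, is that under Assumption A the graph Laplacians converge at $x$ \emph{if and only if} the rescaled first moments of $\sigma$ over small balls converge. It follows that the conclusion of Xu and Singer holds when $d^2=d_g^2+o(d_g^3)$, and also when $d^2$ is $C^3$ and nondegenerate (Corollary \ref{cor:three}). Both statements are sharp. Every compact Riemannian manifold has a Hilbertian metric with $d^2=d_g^2+O(d_g^3)$ and $d^2\in C^{2,1}$ whose graph Laplacians diverge at every point (Theorem \ref{thm:sharp}).

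Our second and main result, Theorem \ref{thm:wass}, removes (XS2) altogether in Wasserstein space. For $1<p<\infty$, the graph Laplacians built from $W_p$ converge on nondegenerate $C^2$ families of deformations and reweightings of a template measure. The template is arbitrary, apart from a finite $p$th moment. Nothing is assumed about optimal maps or about the regularity of $W_p$. For $p=2$ the limit is the weighted Laplace--Beltrami operator of Otto's metric. The statement is false for $p=1$ (Proposition \ref{prop:w1}).

Section \ref{sec:background} recalls the tools we use and discusses earlier work. Section \ref{sec:conv} contains the convergence theorems, and Section \ref{sec:examples} the examples and counterexamples. Three technical proofs are in Appendix \ref{app}.

\subsection{Notation and assumptions}
Throughout, $\M$ is a smooth $m$-dimensional manifold without boundary, $m\ge1$, and $d$ is a metric that generates its topology. We fix $x\in\M$ and use a smooth chart to identify a neighborhood of $x$ with a ball $U\subset\R^m$ centered at $x=0$. We shrink $U$ when convenient. The following conventions are always in force.
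\begin{itemize}
\item[--] The samples are i.i.d., and on $U$ their law has a Lebesgue density $q$ that is differentiable at $0$.
\item[--] The function $f\colon\M\to\R$ is bounded, Borel, and $C^2$ near $x$.
\item[--] The bandwidths satisfy $\eps_n\to0$ and $n\eps_n^{m/2+1}/\log n\to\infty$. We call them \emph{regular} if also $\eps_{n+1}/\eps_n\to1$. The choice $\eps_n=2n^{-1/(m+2+\alpha)}$ of \cite{XS} has all three properties.
\end{itemize}
Repeated coordinate indices are summed, $\nabla$ is the coordinate gradient, and $\Delta_g=-\mathrm{div}_g\,\grad_g$. Positive constants $C,c$ may change from line to line.

\section{Background}\label{sec:background}

\subsection{Manifold learning}
We use the Gaussian graph Laplacian, scaled as in \cite{XS}:
\[
\Ln f(x):=\frac{2}{n\eps_n(2\pi\eps_n)^{m/2}}\sum_{j=1}^n e^{-d^2(x,x_j)/(2\eps_n)}\bigl(f(x)-f(x_j)\bigr).
\]
If the samples have density $P$ with respect to the volume of $g$, the conclusion of \cite[Theorem 3.2]{XS} is that
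\begin{equation}\label{eq:riem}
\Ln f(x)\to P(x)\Delta_gf(x)-2g_x(\grad_gf,\grad_gP)\quad\text{almost surely.}
\end{equation}
For submanifolds of Euclidean space, such limits go back to \cite{BN08,CL,HAL}.

\subsection{Optimal transport}
Let $\Pp_p(\R^N)$ be the set of Borel probability measures with finite $p$th moment. Then $W_p^p(\mu,\nu)$ is the minimum of $\E|X-Y|^p$ over couplings $X\sim\mu$, $Y\sim\nu$. Mixing couplings shows that $W_p^p$ is jointly convex in $(\mu,\nu)$.

We need one result from \cite[Theorem 8.3.1]{AGS}. Let $1<p<\infty$, and let $(\nu_t)_{0\le t\le h}$ be a weakly continuous curve in $\Pp_p(\R^N)$. If $\partial_t\nu_t+\mathrm{div}(u_t\nu_t)=0$ in distributions, for a Borel field $u$ with $\int_0^h\|u_t\|_{L^p(\nu_t)}dt<\infty$, then
\begin{equation}\label{eq:ags}
W_p(\nu_0,\nu_h)\le\int_0^h\|u_t\|_{L^p(\nu_t)}\,dt.
\end{equation}

For a family of measures $(\mu_z)_{z\in U}$, the natural length of a tangent vector $v$ is therefore
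\begin{equation}\label{eq:otto}
F_z(v):=\inf\bigl\{\|u\|_{L^p(\mu_z)}:\ \partial_v\mu_z+\mathrm{div}(u\mu_z)=0\bigr\},
\end{equation}
where $\partial_v=v^i\partial_{z^i}$. For $p=2$, $F^2$ is the pull-back of Otto's metric \cite{Otto}.

Next we define the reweightings of a measure $\lambda$ that we allow. For $\psi\in L^\infty(\lambda)$ of mean zero, let
\[
S(\psi):=\Bigl\{w\in L^p(\lambda;\R^N):\ \int\nabla\phi\cdot w\,d\lambda=\int\phi\psi\,d\lambda\ \text{ for all }\phi\in C_c^1(\R^N)\Bigr\}.
\]
Let $\B$ be the space of those $\psi$ with $S(\psi)\neq\emptyset$, normed by $\|\psi\|_{\B}:=\|\psi\|_\infty+\inf_{w\in S(\psi)}\|w\|_p$.

\subsection{Related work}
The closest results are \cite{XS} and its extension by Xu \cite{Xu} to smooth symmetric divergences and more general kernels. Both rest on a fourth-order estimate. Xu treats deformations of a template with the Sinkhorn divergence at a fixed regularization, which supplies the smoothness that $W_2^2$ lacks. The use of symmetry to identify the cubic term in Corollary \ref{cor:three}(a) also appears there.

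Hamm, Moosm\"uller, Schmitzer and Thorpe \cite{HMST} construct submanifolds of Wasserstein space from absolutely continuous measures and $C^1$ gradient velocity fields. They show that the intrinsic distance exceeds $W_2$ by $O(W_2^2)$. This is a cubic error for the squares, and by Theorem \ref{thm:sharp} such a bound alone does not imply pointwise convergence. Oliver et al.\ \cite{ORST} study $\Gamma$-convergence of graph Dirichlet energies on Wasserstein submanifolds. For spectral questions on metric measure spaces, see \cite{Divol}.

Kileel et al.\ \cite{KMZS} proved pointwise convergence for submanifolds of finite-dimensional normed spaces. Operators similar to \eqref{eq:finsler} below arise there, and as mean value Laplacians of smooth Finsler manifolds \cite{DGT}.

Several ingredients of our proofs are standard. The bandwidth condition and the use of Bernstein's inequality are as in \cite{HAL}, and the reduction to two moments of the kernel is in the spirit of \cite{THJ}. The first-order linearization of the Wasserstein distance is well known (see, e.g., \cite{Peyre}), and Lemma \ref{lem:first} adapts the argument of \cite[Proposition 8.4.6]{AGS}. Lemma \ref{lem:energy} is an envelope theorem of Danskin's type \cite{Danskin}. The main new step is Proposition \ref{prop:key}, which differentiates the linearization in the base point without any bound on its error. One of its two cases uses the classical argument that derivatives of convergent convex functions converge \cite[Theorem 25.7]{Rock}.

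\section{Pointwise convergence of the graph Laplacian}\label{sec:conv}

We first isolate the only term that can fail to converge. Under Assumption A, take $U$ so small that $|\sigma(v)|\le C|v|^3$ on $U$, and set $\sigma=0$ outside $U$. Define
\begin{equation}\label{eq:Ab}
A^{ij}:=\frac{1}{(2\pi)^{m/2}}\int_{\R^m}e^{-F(v)^2/2}v^iv^j\,dv,\qquad
b(h):=\frac{1}{2(2\pi)^{m/2}}\int_{\R^m}e^{-F(v)^2/2}\,\frac{\sigma(hv)}{h^3}\,v\,dv.
\end{equation}

\begin{proposition}\label{prop:expansion}
Under Assumption A, almost surely,
\[
\Ln f(x)=-qA^{ij}\partial_{ij}f-2A^{ij}\partial_iq\,\partial_jf+q\,b(\sqrt{\eps_n})\cdot\nabla f+o(1),
\]
where $q$, $f$ and their derivatives are evaluated at $0$.
\end{proposition}

The proof is in Appendix \ref{app:expansion}.

\subsection{A necessary and sufficient condition}
Let $\omega_m$ be the volume of the Euclidean unit ball, and set
\[
\beta(r):=\frac{c_m}{r^{m+4}}\int_{F(v)<r}\sigma(v)\,v\,dv,\qquad c_m:=\frac{(m+2)(m+4)}{2\omega_m}.
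\]

\begin{theorem}\label{thm:iff}
Suppose that Assumption A holds.
\begin{itemize}
\item[(a)] If $\beta(r)\cdot\nabla f(0)$ has a limit $\ell$ as $r\to0$, then almost surely
\[
\Ln f(x)\to\bigl(-qA^{ij}\partial_{ij}f-2A^{ij}\partial_iq\,\partial_jf\bigr)(0)+q(0)\,\ell.
\]
\item[(b)] If it has no limit, $q(0)>0$ and the bandwidths are regular, then almost surely $\Ln f(x)$ has no limit.
\end{itemize}
\end{theorem}

\begin{proof}
Inserting $e^{-F^2/2}=\int_F^\infty se^{-s^2/2}ds$ in \eqref{eq:Ab} gives
\[
b(h)=\frac{1}{2(2\pi)^{m/2}c_m}\int_0^\infty s^{m+5}e^{-s^2/2}\beta(hs)\,ds.
\]
Here $\int_0^\infty s^{m+5}e^{-s^2/2}ds=2^{m/2+2}\,\Gamma(m/2+3)=2(2\pi)^{m/2}c_m$, and $\beta$ is bounded. So (a) follows from dominated convergence and Proposition \ref{prop:expansion}.

For (b), suppose that $\Ln f(x)$ converges with positive probability. By Proposition \ref{prop:expansion}, the deterministic sequence $b(\sqrt{\eps_n})\cdot\nabla f(0)$ converges. Rescaling gives
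\[
2(2\pi)^{m/2}\,b(h)=h^{-m-4}\int_Ue^{-F(v)^2/(2h^2)}\sigma(v)\,v\,dv,
\]
and differentiating this formula shows that $|hb'(h)|\le C$. Every small $h$ lies between two consecutive values $\sqrt{\eps_n}$, whose ratio tends to one. Hence $b(h)\cdot\nabla f(0)$ converges as $h\to0$.

We now use Karamata's Tauberian theorem \cite[Theorem 1.7.1$'$]{BGT}. It states that if $\nu$ is a finite positive measure on $[0,\infty)$, $a>0$, and $\tau^a\int e^{-\tau s}d\nu(s)\to L<\infty$ as $\tau\to\infty$, then $s^{-a}\nu([0,s])\to L/\Gamma(a+1)$ as $s\to0$. Take $a=(m+4)/2$ and $\tau=h^{-2}$. Let $\nu$ be the image under $F^2/2$ of
\[
\bigl(\sigma(v)\,v\cdot\nabla f(0)+CF(v)^4\bigr)\ind_U(v)\,dv,
\]
which is positive for large $C$. By homogeneity, the contribution of $CF^4$ converges in both the hypothesis and the conclusion. We conclude that $\beta(r)\cdot\nabla f(0)$ converges.
\end{proof}

For one particular form of $\sigma$, the limit is a symmetric operator.

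\begin{corollary}\label{cor:balanced}
Let $(F_z)_{z\in U}$ be norms such that $F_z(v)$ is $C^1$ in $(z,v)$ for $v\ne0$. Suppose that
\begin{equation}\label{eq:balanced}
d(0,v)=F_0(v)+o(|v|),\qquad \sigma(v)=v^i\,\partial_{z^i}F_z(v)^2\big|_{z=0}+o(|v|^3).
\end{equation}
Define $A^{ij}(z)$ by \eqref{eq:Ab} with $F=F_z$. Then almost surely
\begin{equation}\label{eq:finsler}
\Ln f(x)\to\bigl(-q\,\partial_i(A^{ij}\partial_jf)-2A^{ij}\partial_iq\,\partial_jf\bigr)(0).
\end{equation}
If $F_z(v)^2=g_z(v,v)$ for a Riemannian metric $g$, this is \eqref{eq:riem} with $P=q/\sqrt{\det g}$.
\end{corollary}

\begin{proof}
By homogeneity, $F_z(v)\ge c|v|$ and $|\partial_zF_z(v)^2|\le C|v|^2$ near $z=0$. So Assumption A holds, and dominated convergence gives
\[
b^j(h)\to\frac{1}{2(2\pi)^{m/2}}\int e^{-F_0(v)^2/2}\,\partial_{z^i}F_z(v)^2\big|_{z=0}\,v^iv^j\,dv=-\partial_iA^{ij}(0).
\]
Now apply Proposition \ref{prop:expansion}. In the Riemannian case $A^{ij}=g^{ij}/\sqrt{\det g}$. Substituting this and $q=P\sqrt{\det g}$ in \eqref{eq:finsler} gives \eqref{eq:riem}.
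\end{proof}

\subsection{Sufficient conditions in terms of regularity}

\begin{corollary}\label{cor:three}
The convergence \eqref{eq:riem} holds in each of the following cases.
\begin{itemize}
\item[(a)] $d^2$ is $C^3$ near $(x,x)$, and $g_z:=\frac12\mathrm{Hess}_z\,d^2(\cdot,z)$ is positive definite at $z=x$.
\item[(b)] $g$ is a $C^4$ Riemannian metric, and $d^2(x,y)=d_g^2(x,y)+o(d_g^3(x,y))$ as $y\to x$.
\item[(c)] $g$ is a $C^4$ Riemannian metric, and $d$ is the chordal distance of a $C^{1,\alpha}$ isometric embedding of $(\M,g)$ in a Hilbert space, with $\alpha>1/2$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) The $C^3$ function $G(z,v):=d^2(z-v/2,z+v/2)$ is even in $v$ and vanishes for $v=0$. The gradient of $d^2$ vanishes on the diagonal, so its Hessian there annihilates diagonal directions. Hence $\frac12\nabla_v^2G(z,0)=g_z$. Taylor's theorem at $(0,0)$ now reads
\[
G(z,v)=g_0(v,v)+z^i(\partial_ig)_0(v,v)+o\bigl((|z|+|v|)^3\bigr).
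\]
Since $d^2(0,\pm v)=G(\pm v/2,v)$, this gives \eqref{eq:balanced}.

(b) The function $d_g^2$ is $C^3$ near the diagonal \cite[Appendix A]{XS}. So $d_g$ satisfies \eqref{eq:balanced} by the proof of (a), and therefore so does $d$.

(c) A unit-speed $C^1$ curve $\gamma$ in a Hilbert space satisfies
\begin{equation}\label{eq:chord}
(t-s)^2-\|\gamma(t)-\gamma(s)\|^2=\frac12\int_s^t\!\!\int_s^t\|\gamma'(a)-\gamma'(a')\|^2\,da\,da'.
\end{equation}
Applied to the images of geodesics from $x$, this gives $d_g^2-d^2=O(d_g^{2+2\alpha})$. Now use (b).
\end{proof}

Condition (XS1) implies $d\le d_g$ locally \cite[Lemma 3.1]{XS}. Thus (b) contains Theorems 3.1 and 3.2 of \cite{XS}.

\begin{remark}
We have not used the triangle inequality. The results above remain true if $d^2$ is replaced by a continuous symmetric function $D\ge0$ that vanishes on the diagonal, provided that $D(x,\cdot)$ is bounded away from zero outside each neighborhood of $x$. For the Gaussian kernel, (a) thus lowers the regularity required in \cite{Xu} from $C^\infty$ to $C^3$.
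\end{remark}

\subsection{Convergence in Wasserstein space}
Now let $d(z,z')=W_p(\mu_z,\mu_{z'})$, where $z\mapsto\mu_z$ is a topological embedding of $\M$ in $\Pp_p(\R^N)$. We write $D$ for the derivative in $y\in\R^N$.

\begin{assumpW}
There is $\lambda\in\Pp_p(\R^N)$ such that $\mu_z=(T_z)_\#(\rho_z\lambda)$ for $z\in U$, where:
\begin{enumerate}
\item each $T_z$ is a diffeomorphism of $\R^N$, the map $(z,y)\mapsto T_z(y)$ is $C^2$, and
\[
|DT_z|+|(DT_z)^{-1}|+|\partial_zDT_z|\le C,\qquad|\partial_zT_z(y)|+|\partial_z^2T_z(y)|\le C(1+|y|);
\]
\item $z\mapsto\rho_z-1$ is a $C^2$ map into $\B$, and $\rho_z\ge c>0$;
\item the distribution $\partial_v\mu_z|_{z=0}$ is nonzero for every $v\ne0$.
\end{enumerate}
\end{assumpW}

The choice $\rho_z\equiv1$ satisfies (2) for every $\lambda$. Condition (3) says that the family is immersed at $x$.

\begin{theorem}\label{thm:wass}
Let $1<p<\infty$, and suppose that Assumption W holds. Then \eqref{eq:otto} defines norms $F_z$ for $z$ near $0$, which are $C^1$ in $(z,v)$ for $v\neq0$ and satisfy \eqref{eq:balanced}. Consequently \eqref{eq:finsler} holds almost surely. If $p=2$, then $g:=F^2$ is a $C^1$ Riemannian metric near $x$, and almost surely
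\[
\Ln f(x)\to P(x)\Delta_gf(x)-2g_x(\grad_gf,\grad_gP).
\]
\end{theorem}

Example \eqref{eq:beads} shows that we cannot expand $d^2(0,v)$ and $d^2(0,-v)$ separately to third order. Instead we compare the two transport problems directly. To do so, we let the density and its rate of change vary independently. Let $\Xi$ be the open set of all
\[
\xi=(z,v,\rho,\psi)\in U\times\R^m\times(1+\B)\times\B\quad\text{with}\quad\operatorname{ess\,inf}\rho>0.
\]
For $\xi\in\Xi$, $w\in L^p(\lambda;\R^N)$ and small $h>0$, define
\begin{align*}
E_h(\xi)&:=h^{-p}\,W_p^p\bigl((T_z)_\#(\rho\lambda),\ (T_{z+hv})_\#((\rho+h\psi)\lambda)\bigr),\\
I(z,v,\rho,w)&:=\int\bigl|\partial_vT_z+DT_z\,w/\rho\bigr|^p\rho\,d\lambda,\\
E(\xi)&:=\inf_{w\in S(\psi)}I(z,v,\rho,w).
\end{align*}
These are linked by the following computation. Put $\nu_t:=(T_{z+tv})_\#((\rho+t\psi)\lambda)$. For $\phi\in C_c^1(\R^N)$,
\[
\frac{d}{dt}\Big|_{t=0}\int\phi\,d\nu_t=\int\nabla\phi(T_z)\cdot\partial_vT_z\,\rho\,d\lambda+\int(\phi\circ T_z)\,\psi\,d\lambda.
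\]
The map $\phi\mapsto\phi\circ T_z$ is a bijection of $C_c^1(\R^N)$. Hence, for $u\in L^p(\nu_0;\R^N)$,
\begin{equation}\label{eq:velocity}
\partial_t\nu_t|_{t=0}+\mathrm{div}(u\nu_0)=0\iff u\circ T_z=\partial_vT_z+DT_z\,w/\rho\ \text{ for some }w\in S(\psi).
\end{equation}
In particular,
\begin{equation}\label{eq:FE}
F_z(v)^p=E(z,v,\rho_z,\partial_v\rho_z).
\end{equation}

The next two lemmas are proved in Appendices \ref{app:energy} and \ref{app:first}.

\begin{lemma}\label{lem:energy}
The infimum defining $E(\xi)$ is attained at a unique $w_\xi$, and $\xi\mapsto w_\xi\in L^p(\lambda;\R^N)$ is continuous. The functions $I$ and $E$ are $C^1$, and $\partial_zE(\xi)=(\partial_zI)(z,v,\rho,w_\xi)$.
\end{lemma}

\begin{lemma}\label{lem:first}
Let $h_k\to0^+$ and $\xi_k=(z_k,v_k,\rho_k,\psi_k)\to\xi$ in $\Xi$. Then $E_{h_k}(\xi_k)\to E(\xi)$. Moreover, on one probability space there are random vectors $X_k\sim\rho_k\lambda$, $Y_k\sim(\rho_k+h_k\psi_k)\lambda$ and $X\sim\rho\lambda$ such that the couplings $(T_{z_k}(X_k),T_{z_k+h_kv_k}(Y_k))$ are optimal and, almost surely and in $L^p$,
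\begin{gather*}
X_k\to X,\qquad V_k:=\frac{Y_k-X_k}{h_k}\to V:=\frac{w_\xi(X)}{\rho(X)},\\
Z_k:=\frac{T_{z_k+h_kv_k}(Y_k)-T_{z_k}(X_k)}{h_k}\to Z:=\partial_vT_z(X)+DT_z(X)V.
\end{gather*}
\end{lemma}

The error $E_h-E$ can be much larger than $h$. Even so, difference quotients of $E_h$ with step $h$ converge.

\begin{proposition}\label{prop:key}
Let $h_k\to0^+$ and $\xi_k\to\xi$ in $\Xi$. Let $\eta_k\to\eta$ in $\R^m\times\{0\}\times\B\times\B$. Then
\begin{equation}\label{eq:key}
\frac{E_{h_k}(\xi_k+h_k\eta_k)-E_{h_k}(\xi_k)}{h_k}\to dE_\xi(\eta).
\end{equation}
\end{proposition}

\begin{proof}
It is enough to show, for all such sequences, that the upper limit is at most $dE_\xi(\eta)$. Indeed, that bound applied to $\xi_k+h_k\eta_k$ and $-\eta_k$ is the matching lower bound. By taking the increment in two steps, we may also treat the $z$ component and the $(\rho,\psi)$ components separately.

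\textbf{1. Increments in $(\rho,\psi)$.} The two measures in the definition of $E_h$ are affine in $(\rho,\psi)$. So $E_h$ is convex in $(\rho,\psi)$. Fix a small $s>0$. For large $k$ we have $h_k<s$, and the quotient in \eqref{eq:key} is at most
\[
\frac{E_{h_k}(\xi_k+s\eta_k)-E_{h_k}(\xi_k)}{s}.
\]
By Lemma \ref{lem:first} this tends to $(E(\xi+s\eta)-E(\xi))/s$. Let $s\to0$ and use Lemma \ref{lem:energy}.

\textbf{2. Increments in $z$.} Let $\eta_k=(e_k,0,0,0)$ with $e_k\to e$. We reuse the pair $(X_k,Y_k)$ of Lemma \ref{lem:first} in the shifted problem. This gives $E_{h_k}(\xi_k)=\E|Z_k|^p$ and $E_{h_k}(\xi_k+h_k\eta_k)\le\E|Z_k'|^p$, where
\[
Z_k':=\frac{T_{z_k+h_ke_k+h_kv_k}(Y_k)-T_{z_k+h_ke_k}(X_k)}{h_k}.
\]
Set $\Theta_k(s,t):=T_{z_k+sh_ke_k+th_kv_k}(X_k+th_kV_k)$. Then
\[
\frac{Z_k'-Z_k}{h_k}=\frac1{h_k^2}\int_0^1\!\!\int_0^1\partial_s\partial_t\Theta_k\,ds\,dt
=\int_0^1\!\!\int_0^1\bigl(\partial_{e_k}\partial_{v_k}T+(\partial_{e_k}DT)V_k\bigr)\,ds\,dt,
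\]
where the derivatives of $T$ are evaluated at the same point as $T$ is in $\Theta_k(s,t)$. The right side is bounded by $C(1+|X_k|+|V_k|)$, whose $p$th powers are uniformly integrable. It therefore converges, almost surely and in $L^p$, to
\[
\dot Z:=\partial_e\partial_vT_z(X)+\partial_eDT_z(X)V.
\]
Since $p>1$, the functional $\|\cdot\|_p^p$ is $C^1$ on $L^p$. Hence
\[
\frac{\E|Z_k'|^p-\E|Z_k|^p}{h_k}\to p\,\E\bigl[|Z|^{p-2}Z\cdot\dot Z\bigr]=(e^i\partial_{z^i}I)(z,v,\rho,w_\xi).
\]
By Lemma \ref{lem:energy}, this is $dE_\xi(\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wass}]
The constraint in \eqref{eq:otto} is linear in $(v,u)$, so $F_z$ is a seminorm. For $p=2$ the minimal $u$ is linear in $v$, so $F_z^2$ is a quadratic form. By \eqref{eq:velocity}, \eqref{eq:FE} and Lemma \ref{lem:energy}, the infimum is attained and $F_z(v)^p$ is $C^1$. If $F_0(v)=0$, then $\partial_v\mu_z|_{z=0}=0$, so $v=0$. By continuity, $F_z$ is a norm for all $z$ near $0$.

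By compactness of the unit sphere, it suffices to prove \eqref{eq:balanced} along sequences $h_kv_k$ with $h_k\to0^+$, $|v_k|=1$ and $v_k\to v$. Write $\rho_k^\pm:=\rho_{\pm h_kv_k}$ and
\[
\xi_k^+:=\Bigl(0,\ v_k,\ \rho_0,\ \frac{\rho_k^+-\rho_0}{h_k}\Bigr),\qquad
\xi_k^-:=\Bigl(-h_kv_k,\ v_k,\ \rho_k^-,\ \frac{\rho_0-\rho_k^-}{h_k}\Bigr).
\]
Then $a_k^\pm:=h_k^{-p}d^p(0,\pm h_kv_k)$ equals $E_{h_k}(\xi_k^\pm)$. Since $z\mapsto\rho_z$ is $C^2$,
\[
\xi_k^\pm\to\xi:=(0,v,\rho_0,\partial_v\rho_0),\qquad
\frac{\xi_k^+-\xi_k^-}{h_k}\to\eta:=(v,0,\partial_v\rho_0,\partial_v^2\rho_0).
\]
Lemma \ref{lem:first} gives $a_k^\pm\to F_0(v)^p>0$, which is the first half of \eqref{eq:balanced}. Proposition \ref{prop:key}, the chain rule and \eqref{eq:FE} give
\[
\frac{a_k^+-a_k^-}{h_k}\to dE_\xi(\eta)=v^i\,\partial_{z^i}F_z(v)^p\big|_{z=0}.
\]
By the mean value theorem for $a\mapsto a^{2/p}$,
\[
\frac{\sigma(h_kv_k)}{h_k^3}=\frac{(a_k^+)^{2/p}-(a_k^-)^{2/p}}{h_k}\to v^i\,\partial_{z^i}F_z(v)^2\big|_{z=0}.
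\]
This is the second half. Corollary \ref{cor:balanced} completes the proof.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Wasserstein distance}\label{sec:beads}
Conditions (1) and (2) of Assumption W hold when $\rho_z\equiv1$ and $T_z$ is a $C^2$ family of invertible affine maps. This covers the translations, dilations and Gaussian families of \cite[Section 4.2]{XS}, and also rotations and shears of any measure in $\Pp_p(\R^N)$.

For an example with reweighting, let $\lambda$ be uniform on a bounded connected Lipschitz domain. If $\psi$ is bounded with mean zero, the Poincar\'e inequality gives $|\int\phi\psi\,d\lambda|\le C\|\psi\|_\infty\|\nabla\phi\|_{L^{p/(p-1)}(\lambda)}$. By the Hahn--Banach theorem, $\|\psi\|_{\B}\le C\|\psi\|_\infty$. So (2) holds for every family of probability densities that is bounded below by a positive constant and is $C^2$ as a map into $L^\infty(\lambda)$. The densities may be discontinuous in space.

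We now return to \eqref{eq:beads}, with $p=2$.

\begin{proposition}
The family \eqref{eq:beads} is an embedded circle that satisfies Assumption W at every point, and its metric $g$ is smooth. For every $\theta$ and all large $k$, with $t_k:=2\pi2^{-k}$,
\begin{equation}\label{eq:slow}
d_g^2(\theta,\theta+t_k)-d^2(\theta,\theta+t_k)\ge c\,t_k^2/k.
\end{equation}
\end{proposition}

\begin{proof}
The heaviest atom of $\mu_\theta$ determines $\theta$. So the continuous map $\theta\mapsto\mu_\theta$ embeds the circle.

Let $w\in S(0)$ and let $y_0$ be an atom of $\lambda$. Test $w$ against $\delta\phi((y-y_0)/\delta)$ and let $\delta\to0$. Dominated convergence gives $\nabla\phi(0)\cdot w(y_0)=0$ for all $\phi\in C_c^1(\R^2)$. Since $\lambda$ is purely atomic, $S(0)=\{0\}$. By \eqref{eq:FE}, which does not use condition (3), we get $g_\theta=\int|BR_\theta'y|^2d\lambda(y)$. This is smooth and positive, so (3) holds.

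The rotation by $t_k$ preserves each $\lambda_l$ with $l\ge k$, and these components have total weight $1/(k+1)$. Leaving them in place and rotating the others gives
\[
d^2(\theta,\theta+t_k)\le t_k^2\Bigl(g_\theta-\frac{\|B^{-1}\|^{-2}}{k+1}\Bigr)+O(t_k^3).
\]
Since $d_g^2(\theta,\theta+t_k)=g_\theta t_k^2+O(t_k^3)$, we obtain \eqref{eq:slow}.
\end{proof}

By the first half of \eqref{eq:balanced}, no Riemannian metric other than $g$ can satisfy (XS1). So the hypotheses of \cite{XS} fail, even if the exponent $4$ is lowered to any number above $2$. Moreover, $W_2^2$ is not $C^{2,\alpha}$ near any point of the diagonal, for any $\alpha>0$. Yet \eqref{eq:riem} holds at every point, by Theorem \ref{thm:wass}.

\subsection{A Hilbertian non-example}
One construction shows that all three parts of Corollary \ref{cor:three} are sharp. (The exponent $1/2$ is also critical in a different problem on $C^{1,\alpha}$ isometric embeddings, concerning the Levi-Civita connection \cite{DI}.) Here and in the next subsection, $n_k:=2^{4^k}$ for $k\ge1$.

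\begin{theorem}\label{thm:sharp}
Every smooth, compact, connected Riemannian manifold $(\M,g)$ has a $C^{1,1/2}$ isometric embedding in a Hilbert space whose chordal distance $d$ has the following properties.
\begin{itemize}
\item[(a)] $d^2\in C^{2,1}(\M\times\M)$ and $0\le d_g^2-d^2\le Kd_g^3$. In particular, (XS1) holds.
\item[(b)] Let the samples be uniform and the bandwidths regular. For every $x\in\M$ and every $f$ with $df_x\ne0$, almost surely $\Ln f(x)$ has no limit.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{1. A curve with no point of symmetry.} For $l=1,2,3$, let $\kappa_l(t):=(1+t^2/(2l))^{-l}$. This is the characteristic function of a sum $G_l$ of $l$ independent Laplace variables, which has variance one and moments of all orders. In the real Hilbert space of square-integrable $\mathbb{C}^3$-valued random variables, define
\[
\gamma(s):=3^{-1/2}\bigl(\cos(s+\pi l/3)\,e^{\mathrm{i}sG_l}\bigr)_{l=1,2,3}.
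\]
Then $\|\gamma\|^2=1/2$, $\|\gamma'\|=1$, $\gamma''$ is bounded, and
\[
H(s,t):=(s-t)^2-\|\gamma(s)-\gamma(t)\|^2=(s-t)^2-1+\frac23\sum_{l=1}^3\cos\Bigl(s+\frac{\pi l}3\Bigr)\cos\Bigl(t+\frac{\pi l}3\Bigr)\kappa_l(s-t).
\]
With $u=|s-t|$, we have
\begin{equation}\label{eq:H}
0\le H\le C\min(u^2,u^4),\qquad|\nabla^2H|\le C,\qquad|\nabla^3H|\le C\min(u,1/u).
\end{equation}
The first bound follows from \eqref{eq:chord}, and it shows that $\nabla^3H=0$ on the diagonal. The others then follow from the formula, since each derivative of $\kappa_l$ is $O((1+u^2)^{-1})$. The formula also gives
\[
\chi_s(t):=H(s,s-t)-H(s,s+t)=\frac23\,\sin t\,\sum_{l=1}^3\sin\Bigl(2s+\frac{2\pi l}3\Bigr)\kappa_l(t).
\]
The three coefficients never vanish together, and the $\kappa_l$ decay at different rates. So for every $s$, the odd real-analytic function $\chi_s$ is not identically zero. Hence $t\chi_s(t)$ has a constant nonzero sign for small $t\ne0$.

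\textbf{2. The embedding.} By Nash's theorem \cite{Nash}, there is a smooth isometric embedding $\zeta\colon\M\to\R^N$. Let $j(k)$ take each value in $\{1,\dots,N\}$ infinitely often. Put $\tau_j:=1-\sum_{k:\,j(k)=j}n_k^{-1}>0$, and define a map into a Hilbert direct sum by
\[
\iota(y):=\Bigl(\bigl(\sqrt{\tau_j}\,\zeta_j(y)\bigr)_{j\le N},\ \bigl(n_k^{-3/2}\gamma(n_k\zeta_{j(k)}(y))\bigr)_{k\ge1}\Bigr).
\]
This map is injective. It is isometric because $\|\gamma'\|=1$. The function
\[
\Sigma(u):=\sum_k\min\bigl(n_ku,\,1/(n_ku)\bigr)
\]
is bounded, and $\sum_kn_k^{-1}\|\gamma'(n_ks)-\gamma'(n_kt)\|^2\le Cu\,\Sigma(u)$. So $\iota$ is $C^{1,1/2}$. Its chordal distance is given by
\begin{equation}\label{eq:dsharp}
d^2(y,y')=|\zeta(y)-\zeta(y')|^2-\sum_kn_k^{-3}H\bigl(n_k\zeta_{j(k)}(y),\,n_k\zeta_{j(k)}(y')\bigr).
\end{equation}
By \eqref{eq:H}, every subseries of $\sum_kn_k^{-3}H(n_ks,n_kt)$ converges locally in $C^2$ and lies between $0$ and $Cu^3\Sigma(u)$. The third derivatives of its partial sums are bounded by $C\Sigma(u)$, so it is $C^{2,1}$. Also $0\le d_g^2(y,y')-|\zeta(y)-\zeta(y')|^2\le Cd_g^4(y,y')$ by \eqref{eq:chord}. This proves (a).

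\textbf{3. Divergence.} Use normal coordinates at $x$. By (a), Assumption A holds with $F(v)=|v|$. For $|v|\le r$, the first term of \eqref{eq:dsharp} contributes $O(r^4)$ to $\sigma(v)$. The $k$th term of the series contributes at most $Cr^3\min(n_kr,1/(n_kr))$. At the radii $r_k:=(n_kn_{k+1})^{-1/2}$ we have $\Sigma(r_k)\to0$, and therefore $\beta(r_k)\to0$.

Since $\zeta$ is an immersion, we can choose $j$ such that $a:=\nabla\zeta_j(0)$ satisfies $a\cdot\nabla f(0)\ne0$. Pass to a subsequence of indices $k$ with $j(k)=j$ and $n_k\zeta_j(x)\to s$ modulo $2\pi$. Fix $R>0$. At the radius $r=R/n_k$, the terms other than the $k$th contribute $o(r^3)$ in total. Since $H(s+2\pi,t+2\pi)=H(s,t)$, it follows that $n_k^3\sigma(v/n_k)\to\chi_s(a\cdot v)$ uniformly for $|v|\le R$. Thus
\[
\beta(R/n_k)\to\frac{c_m}{R^{m+4}}\int_{|v|<R}\chi_s(a\cdot v)\,v\,dv.
\]
By symmetry, the limit is a multiple of $a$. By Step 1, it is nonzero for small $R$. So $\beta(r)\cdot\nabla f(0)$ has no limit, and (b) follows from Theorem \ref{thm:iff}(b).
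\end{proof}

\subsection{A non-example for $W_1$}

\begin{proposition}\label{prop:w1}
There is an embedded family $(\mu_t)_{|t|<t_0}$ of measures on $\R$ that satisfies Assumption W for every $1\le p<\infty$ and has the following property. If $d=W_1$, $q(0)>0$, $f'(0)\ne0$ and the bandwidths are regular, then almost surely $\Ln f(0)$ has no limit.
\end{proposition}

\begin{proof}
Let $\Omega_k$ be the set of $y\in[0,1)$ such that the fractional part of $n_ky$ is less than $20^{-k}$. Let $\lambda$ have the density
\[
\vartheta:=c_0\Bigl(\ind_{[-1,2]}+\sum_{k\ge1}(-4)^{-k}\ind_{\Omega_k}\Bigr),
\]
where $c_0$ is a normalizing constant. Choose $\varphi_1\in C_c^\infty((-1,2))$ equal to $c_0$ on $[0,1]$. Choose $\varphi\in C_c^\infty((0,1))$ with $0\le\varphi\le2$ and $\int\varphi=1$. Set
\[
\varphi_2:=\varphi+\varphi_1'/2,\qquad T_t(y):=y+t,\qquad\rho_t:=1+(t\varphi_1'+t^2\varphi_2')/\vartheta.
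\]
We have $\vartheta\ge2c_0/3$ on $[-1,2]$ and $-\varphi_i/\vartheta\in S(\varphi_i'/\vartheta)$. Also $\partial_t\mu_t|_{t=0}=(\varphi_1-\vartheta)'\ne0$. So Assumption W holds. For small $t$ the support of $\mu_t$ is $[t-1,t+2]$, so the family is embedded.

On the line, $W_1$ is the $L^1$ distance between distribution functions. If $\Lambda$ is the distribution function of $\lambda$, then that of $\mu_t$ is $(\Lambda+t\varphi_1+t^2\varphi_2)(\cdot-t)$. Put $\vartheta_h(y):=h^{-1}\int_y^{y+h}\vartheta$ and $G_h:=\vartheta_h-\varphi_1-h\varphi_1'/2$. For small $h>0$,
\begin{align*}
a_+&:=d(0,h)/h=\|\vartheta_h-\varphi_1-h\varphi_2\|_{L^1}=\|G_h-h\varphi\|_{L^1},\\
a_-&:=d(0,-h)/h=\|\vartheta_h-\varphi_1(\cdot+h)+h\varphi_2(\cdot+h)\|_{L^1}=\|G_h+h\varphi\|_{L^1}+O(h^2).
\end{align*}
So $a_\pm\to a:=\|\vartheta-\varphi_1\|_{L^1}>0$ and $a_+-a_-=O(h)$. Thus Assumption A holds with $F(v)=a|v|$.

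Let $k$ be large and $n_k^{-1/2}\le h\le n_k^{-1/3}$. Call $y\in\operatorname{supp}\varphi$ \emph{good} if $[y,y+h]$ misses $\Omega_1,\dots,\Omega_{k-1}$. Since $n_{k-1}=n_k^{1/4}$, the other points of $\operatorname{supp}\varphi$ have measure at most
\[
\sum_{l<k}(20^{-l}+n_lh)\le1/19+o(1).
\]
For $l\ge k$, the proportion of $[y,y+h]$ covered by $\Omega_l$ is $20^{-l}$, with a relative error of at most $1/(n_lh)\le n_k^{-1/2}$. So, uniformly over good points,
\[
G_h(y)=\vartheta_h(y)-c_0=c_0(-80)^{-k}\bigl(80/81+o(1)\bigr).
\]
This has the sign $(-1)^k$ and exceeds $2h$ in modulus. Hence $|G_h-h\varphi|-|G_h+h\varphi|=2(-1)^{k+1}h\varphi$ at good points. At the other points, the two sides differ by at most $8h$. Integrating gives
\[
(-1)^{k+1}(a_+-a_-)/h\ge2-8/19-o(1)\ge1.
\]
Since $\sigma(h)=h^2(a_++a_-)(a_+-a_-)$, we get $(-1)^{k+1}\sigma(h)\ge ah^3$ on this range of $h$. The values $h<n_k^{-1/2}$ contribute $o(1)$ to $\beta(an_k^{-1/3})$. Hence $(-1)^{k+1}\beta(an_k^{-1/3})\ge c>0$ for large $k$, and Theorem \ref{thm:iff}(b) applies.
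\end{proof}

\section{Conclusion}
Once a metric has a tangent norm at a point, convergence of the graph Laplacian there is governed by the odd part of $d^2$. For general metrics, the critical order of approximation is three. For $W_p$ with $1<p<\infty$, the odd part has a third-order expansion even when $d^2$ does not, so no regularity of the template is needed.

Our results give no rate for the bias, unlike the bound in \cite{XS} under (XS2). It would be useful to find properties of the template that yield one. We also leave open the case of $W_1$ with $\rho_z\equiv1$, since Proposition \ref{prop:w1} uses both deformation and reweighting.

\appendix
\section{Proofs for Section \ref{sec:conv}}\label{app}

\subsection{Proof of Proposition \ref{prop:expansion}}\label{app:expansion}
Shrinking $U$ changes $b(h)$ by $o(1)$. So we may assume that $d(0,v)\ge F(v)/2$ and $|q(v)-q(0)|\le C|v|$ on $U$, and that $f\in C^2(\overline U)$. Since $d$ generates the topology, $d(x,\cdot)\ge c$ outside $U$. Write $h=\sqrt{\eps_n}$.

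\textbf{1. Concentration.} Let $Q(y):=e^{-d^2(x,y)/(2h^2)}(f(x)-f(y))$. Then $|Q(v)|\le C|v|e^{-F(v)^2/(8h^2)}$ on $U$, and $|Q|\le Ce^{-c/h^2}$ elsewhere. Thus $|Q|\le Ch$ and $\E\,Q(x_1)^2\le Ch^{m+2}$. For $0<\delta\le1$ and $h\le1$, Bernstein's inequality gives
\[
\mathbb{P}\Bigl(\Bigl|\sum_{j=1}^n\bigl(Q(x_j)-\E\,Q(x_j)\bigr)\Bigr|>\delta nh^{m+2}\Bigr)\le2\exp(-c\,\delta^2nh^{m+2}).
\]
This is summable in $n$. By the Borel--Cantelli lemma, $\Ln f(x)-\E\Ln f(x)\to0$ almost surely.

\textbf{2. Quadratic terms.} Put $D_h(v):=h^{-2}d^2(0,hv)$. Then $D_h\to F^2$ pointwise, $D_h\ge F^2/4$ on $U/h$, and
\[
\E\Ln f(x)=\frac{2}{(2\pi)^{m/2}h^2}\int_{U/h}e^{-D_h(v)/2}\bigl(f(0)-f(hv)\bigr)q(hv)\,dv+o(1).
\]
With coefficients evaluated at $0$,
\[
\bigl(f(0)-f(v)\bigr)q(v)=-q\,v\cdot\nabla f-\bigl(\tfrac12q\,\partial_{ij}f+\partial_iq\,\partial_jf\bigr)v^iv^j+o(|v|^2),
\]
and the remainder is at most $C|v|^2$ on $U$. By dominated convergence, the quadratic terms and the remainder contribute $-qA^{ij}\partial_{ij}f-2A^{ij}\partial_iq\,\partial_jf+o(1)$.

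\textbf{3. The linear term.} After symmetrizing in $v$, this term equals $q\,\tilde b(h)\cdot\nabla f$, where
\[
\tilde b(h):=\frac{1}{(2\pi)^{m/2}}\int_{U/h}\frac{e^{-D_h(-v)/2}-e^{-D_h(v)/2}}{h}\,v\,dv.
\]
By the mean value theorem, the quotient equals $\frac12e^{-t/2}h^{-3}\sigma(hv)$ for some $t$ between $D_h(v)$ and $D_h(-v)$. We have $t\to F(v)^2$, $t\ge F(v)^2/4$ and $|h^{-3}\sigma(hv)|\le C|v|^3$. Dominated convergence gives $\tilde b(h)-b(h)\to0$. \qed

\subsection{Proof of Lemma \ref{lem:energy}}\label{app:energy}
Write $I=\|J\|_{L^p(\lambda)}^p$, where
\[
J(z,v,\rho,w):=\rho^{1/p}\,\partial_vT_z+\rho^{1/p-1}DT_z\,w.
\]
The map $J$ has continuous partial derivatives. For $z$ and $v$, this follows from condition (1) and dominated convergence. For $\rho$, powers are smooth maps on the elements of $L^\infty$ with positive essential infimum. For $w$, the derivative is multiplication by $\rho^{1/p-1}DT_z$, which is continuous in operator norm because $|\partial_zDT_z|\le C$. Thus $I$ is $C^1$. Its derivative is bounded when $(z,v,\rho)$ stays near a given point and $w$ stays bounded.

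The set $S(\psi)$ is a closed affine subspace of $L^p$, and $w\mapsto J(z,v,\rho,w)$ is an affine isomorphism whose inverse is bounded locally uniformly in $(z,v,\rho)$. Since $L^p$ is uniformly convex, there is a unique minimizer $w_\xi$, and every minimizing sequence converges to it.

Let $\xi'=(z',v',\rho',\psi')\to\xi$. Choose $\delta\in S(\psi'-\psi)$ with $\|\delta\|_p\le\|\psi'-\psi\|_{\B}$. Since $w_\xi+\delta\in S(\psi')$ and $w_{\xi'}-\delta\in S(\psi)$,
\begin{equation}\label{eq:sandwich}
\begin{aligned}
E(\xi')-E(\xi)&\le I(z',v',\rho',w_\xi+\delta)-I(z,v,\rho,w_\xi),\\
E(\xi')-E(\xi)&\ge I(z',v',\rho',w_{\xi'})-I(z,v,\rho,w_{\xi'}-\delta).
\end{aligned}
\end{equation}
The first line gives $\limsup E(\xi')\le E(\xi)$, so $w_{\xi'}$ stays bounded. It follows that $I(z,v,\rho,w_{\xi'}-\delta)=E(\xi')+o(1)$. Hence $w_{\xi'}-\delta$ is minimizing for $E(\xi)$, and $w_{\xi'}\to w_\xi$.

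Because $I$ is $C^1$, both right sides in \eqref{eq:sandwich} now equal
\[
dI_{(z,v,\rho,w_\xi)}(z'-z,\ v'-v,\ \rho'-\rho,\ \delta)+o(\|\xi'-\xi\|).
\]
By minimality, $\partial_wI$ at this point vanishes on $S(0)$. So the main term depends on $\delta$ only through $\psi'-\psi$, and it is a bounded linear functional of $\xi'-\xi$. This functional is $dE_\xi$. It is continuous in $\xi$ because $dI$ and $w_\xi$ are continuous. \qed

\subsection{Proof of Lemma \ref{lem:first}}\label{app:first}
\textbf{1. Upper bound.} Apply \eqref{eq:velocity} at each time $t$. The curve $\nu_t=(T_{z+tv})_\#((\rho+t\psi)\lambda)$ solves the continuity equation with the Borel field
\[
u_t:=\bigl(\partial_vT_{z+tv}+DT_{z+tv}\,w_\xi/(\rho+t\psi)\bigr)\circ T_{z+tv}^{-1}.
\]
By \eqref{eq:ags}, $E_h(\xi)\le\sup_{0\le t\le h}I(z+tv,v,\rho+t\psi,w_\xi)$. Using this at $\xi_k$, together with Lemma \ref{lem:energy}, we get $\limsup_kE_{h_k}(\xi_k)\le E(\xi)$.

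\textbf{2. Compactness.} Pull back an optimal coupling by the two diffeomorphisms to obtain $(X_k,Y_k)$. Then $\E|Z_k|^p=E_{h_k}(\xi_k)$ is bounded. The inverse of $T_{z_k+h_kv_k}$ is $C$-Lipschitz, and $|T_{z_k+h_kv_k}(X_k)-T_{z_k}(X_k)|\le Ch_k(1+|X_k|)$. Therefore
\begin{equation}\label{eq:Vbound}
|V_k|\le C(1+|X_k|+|Z_k|).
\end{equation}
So $(X_k,V_k)$ is bounded in $L^p$, and its laws are tight. Consider any subsequence that converges in law, say to $(X,V)$. By Skorokhod's representation theorem, we may assume that it converges almost surely. Then $X\sim\rho\lambda$, $V\in L^p$ by Fatou's lemma, and $Z_k\to Z:=\partial_vT_z(X)+DT_z(X)V$ almost surely.

\textbf{3. Identification of the limit.} For $\phi\in C_c^1(\R^N)$,
\[
\int\phi\,\psi_k\,d\lambda=\E\,\frac{\phi(X_k+h_kV_k)-\phi(X_k)}{h_k}.
\]
The quotient is bounded by $\|\nabla\phi\|_\infty|V_k|$, which is uniformly integrable because $p>1$. In the limit, $\int\phi\psi\,d\lambda=\E[\nabla\phi(X)\cdot V]$. This says that $w(y):=\rho(y)\,\E[V\mid X=y]$ belongs to $S(\psi)$. By Jensen's inequality, Fatou's lemma and Step 1,
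\[
E(\xi)\le I(z,v,\rho,w)=\E\bigl|\E[Z\mid X]\bigr|^p\le\E|Z|^p\le\liminf_k\E|Z_k|^p\le\limsup_k\E|Z_k|^p\le E(\xi).
\]
So equality holds throughout. In particular $w=w_\xi$. By strict convexity of $|\cdot|^p$, also $Z=\E[Z\mid X]$. Since $DT_z$ is invertible, $V=w_\xi(X)/\rho(X)$.

The limit law is thus the same for every convergent subsequence. Hence the whole sequence converges in law, and the argument above applies to it. In particular, $E_{h_k}(\xi_k)\to E(\xi)$. Finally, $X_k$ and $Z_k$ converge almost surely, and their $p$th moments converge to those of the limits, so they converge in $L^p$. By \eqref{eq:Vbound}, $|V_k|^p$ is then uniformly integrable, and $V_k\to V$ in $L^p$. \qed

\end{document}
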